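\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\varepsilon_{\mathrm{MSE}}}

\begin{document}

\title{A short proof of differential privacy at the Heisenberg limit in quantum sensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network of entangled sensors can estimate the average of $n$ local parameters with mean-squared error $O(1/n^2)$. Spencer, Shi, Khabiboulline, Alagic, and Gorshkov showed that this scaling is compatible with $(\varepsilon,\delta)$-differential privacy when a constant fraction of the nodes add Gaussian noise to their Hamiltonians. Their argument relies on linearized error propagation and on the Gaussian mechanism theorem. We give a self-contained proof that needs neither. Accuracy follows from the concavity of the sine, for any number of shots. Privacy follows from one identity between Gaussian densities, with no tail estimate. The proof gives the smallest valid $\delta$ for every $\varepsilon>0$. This shows that the original statement fails for large $\varepsilon$, and it establishes that statement for all privacy parameters for which it is true.
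\end{abstract}

\maketitle

\section{Introduction}

Sensors that share a Greenberger--Horne--Zeilinger (GHZ) state can estimate the average of their $n$ parameters with mean-squared error $\MSE=O(1/n^2)$, whereas independent sensors reach only $O(1/n)$~\cite{eldredge}. The faster rate is called Heisenberg scaling. The GHZ state records only the sum of the parameters, a fact that underlies several notions of private sensing~\cite{eldredge,shettell,farokhi}. An accurate sum can still expose a node, for example when it is compared with the sum that omits that node. Differential privacy~\cite{dmns} is designed to prevent such inferences.

Spencer \emph{et al.}~\cite{spencer} obtain both properties with their \emph{noisy Hamiltonian protocol}, in which every node perturbs its own parameter before sensing. Their main theorem (Sec.~IV\,C of that paper) treats networks in which a constant fraction of the nodes is honest, so that the honest nodes can share the task of generating Gaussian noise, as in Ref.~\cite{dkmmn}. Its proof is a variance computation resting on two outside ingredients.

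The first ingredient is the error-propagation formula, applied as if the estimator were unbiased. This is a many-shot approximation, and the estimator is biased for a finite number of shots. Sugiyama~\cite{sugiyama} obtains rigorous finite-sample confidence intervals in a general setting, using a Taylor expansion and concentration inequalities. His result requires a signal whose slope never vanishes, which a phase shifted by Gaussian noise does not guarantee.

The second ingredient is the Gaussian mechanism theorem~\cite[Theorem~A.1]{dworkroth}. Its proof analyzes the privacy-loss random variable, applies a Gaussian tail bound, and then estimates the resulting constants, all for $\varepsilon<1$. Other proofs also pass through a tail or quantile estimate~\cite{kkmm,leny,vinterbo}. Of these, the Chernoff-bound argument of Ref.~\cite{kkmm} is the most direct; it assumes $\delta<1/2$ and gives a different calibration. The work closest to our privacy argument is that of Balle and Wang~\cite{ballewang}. They found the exact privacy curve of Gaussian noise from a privacy-loss criterion and a monotonicity lemma, and they showed that the classical calibration fails for large $\varepsilon$ (see also Ref.~\cite{zhao}).

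In this work, we replace each ingredient by a few lines of calculus, as summarized in Table~\ref{tab:compare}. The protocol and the theorem belong to Ref.~\cite{spencer}, and the exact curve, denoted $\delta_*$ below, belongs to Ref.~\cite{ballewang}. Our contribution is the proof.

\begin{table}[h]
\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \textbf{Ref.~\cite{spencer} and the results it invokes} & \textbf{This work}\\
\hline
Shot noise & Error propagation, unbiasedness assumed & Concavity of the sine, Eq.~\eqref{eq:chord}\\
Injected noise & Bias--variance split, wrapping not treated & $\arccos\circ\cos$ is $1$-Lipschitz\\
Privacy & Privacy loss, tail bound, estimates of constants & One identity, Eq.~\eqref{eq:identity}\\
Range justified & Many shots, $\varepsilon<1$ & Any number of shots, all $\varepsilon>0$\\
\hline
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:compare}
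\end{table}

After an overview of the result, Sec.~\ref{sec:prelims} fixes the model. Section~\ref{sec:network} contains the entire proof, and Sec.~\ref{sec:discussion} comments on it. The two appendices give complements on which the proof does not depend.

\subsection{Main result}

Suppose that at least $n/c$ nodes are honest and that the queried set $S$ has $s\geq\beta n$ nodes, where $\gamma:=\beta-1+1/c>0$. Let the parameters range over an interval of length $\Delta$, and let each honest node add Gaussian noise of variance $\sigma^2=\kappa^2\Delta^2/(\varepsilon^2\gamma n)$. The theorem of Ref.~\cite{spencer} makes two claims.
\begin{enumerate}
\item \emph{Correctness}: $\MSE=\sigma^2/s+O(1/(s^2t^2))$ for sensing time $t$, which is Heisenberg scaling.
\item \emph{Privacy}: the released estimate is $(\varepsilon,\delta)$-differentially private if $\kappa^2>2\ln(1.25/\delta)$.
\end{enumerate}
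We prove these in Theorem~\ref{thm:main}, with an explicit constant in the first claim and with the adversary's whole quantum view protected in the second.

One correction is unavoidable. Reference~\cite{spencer} states the second claim for all $\varepsilon>0$, although the theorem it cites covers only $\varepsilon<1$. The claim is false, for example, at $\varepsilon=50$, $\kappa=5$, $\delta=10^{-5}$. We prove $(\varepsilon,\delta_*)$-differential privacy for every $\varepsilon>0$, and Appendix~\ref{app:tight} shows that no smaller value than $\delta_*=\delta_*(\varepsilon,\kappa)$ is valid. The original claim follows for all $\varepsilon\leq1$, and for each larger $\varepsilon$ once $\delta$ is small enough. Increasing the constant $\kappa$ covers every remaining pair $(\varepsilon,\delta)$ and keeps Heisenberg scaling.

\section{Preliminaries}\label{sec:prelims}

We use the model of Ref.~\cite{spencer}. For a random variable $X$ we write $\|X\|=(\E X^2)^{1/2}$, and $\phi$ denotes the standard normal density.

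\subsection{Entangled sensor network}

Node $i\in\{1,\dots,n\}$ has one qubit and a parameter $\theta_i\in[\theta_{\min},\theta_{\max}]$, and $\Delta=\theta_{\max}-\theta_{\min}>0$. A query is a public set $S$ of $s$ nodes, and its answer is $q_S=\frac1s\sum_{i\in S}\theta_i$.

\begin{definition}[Noisy Hamiltonian protocol~\cite{spencer}]\label{def:protocol}
Each node $i\in S$ privately draws an independent noise value $\eta_i$, which it keeps for all $M\geq1$ shots. In each shot, the nodes share the state $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$, evolve for time $t$ under $\frac12\sum_{i\in S}(\theta_i+\eta_i)\sigma_i^z$, and announce the outcomes of $\sigma^x$ measurements. The product of these outcomes is the parity of the shot. If $\bar p$ is the average of the $M$ parities, the released estimate is
\begin{equation}
\tilde Q_S=\frac{\arccos\bar p}{st}.
\end{equation}
\end{definition}

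The evolution gives the two branches of the GHZ state the relative phase $tY_S$, where $Y_S=\sum_{i\in S}(\theta_i+\eta_i)$. Given the noise, the parities are therefore independent $\pm1$ variables with mean $\cos(tY_S)$. The error is $\MSE=\|\tilde Q_S-q_S\|^2$.

Reference~\cite{spencer} works under two standing assumptions. The first is prior knowledge of an interval of length $\pi$ containing the phase. A public rotation of one qubit moves this interval to $[0,\pi]$, the range of $\arccos$.

\begin{assumption}[Known phase interval]\label{ass:window}
The noiseless phase $stq_S$ lies in $[0,\pi]$.
\end{assumption}

We use this only for correctness, and we allow the noisy phase to leave the interval. Appendix~\ref{app:stages} treats the multistage variant of the protocol, which needs no such knowledge.

The second assumption is that the GHZ states pass an ideal verification, which uses common randomness and is treated as a black box. We need only the following consequence, and only for privacy.

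\begin{assumption}[Verified state]\label{ass:ghz}
Unless the run has been aborted, the honest qubits begin each sensing period in a state supported on $\mathrm{span}\{|0\cdots0\rangle,|1\cdots1\rangle\}$. They may be entangled with the adversary.
\end{assumption}

\subsection{Differential privacy}

The adversary controls the dishonest nodes, sees all announcements, and may act adaptively with a quantum memory. It has no access to the laboratories of the honest nodes. Two parameter vectors are \emph{neighbors} if they differ at one honest node only.

\begin{definition}[Differential privacy]
A protocol is $(\varepsilon,\delta)$-\emph{differentially private} if, for every adversary, all neighbors $\boldsymbol\theta,\boldsymbol\theta'$, and every two-outcome measurement of the adversary's final classical and quantum data,
\begin{equation}
\Pr\nolimits_{\boldsymbol\theta}[\mathrm{accept}]-e^\varepsilon\Pr\nolimits_{\boldsymbol\theta'}[\mathrm{accept}]\leq\delta.
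\end{equation}
\end{definition}

Tests of the form $\tilde Q_S\in A$ recover the privacy of the released estimate.

\section{Decentralized network}\label{sec:network}

\subsection{Noisy Hamiltonian protocol}

We begin with accuracy, which depends on the noise only through its variance.

\begin{lemma}[Accuracy for any number of shots]\label{lem:accuracy}
Suppose that all nodes in $S$ are honest, that each $\eta_i$ has mean zero and variance $\sigma^2$, and that Assumption~\ref{ass:window} holds. Then
\begin{equation}
\sqrt{\MSE}\leq\frac{\sigma}{\sqrt s}+\frac{2}{st\sqrt M}
\qquad\text{and}\qquad
\MSE\leq\frac{\sigma^2}{s}+\frac{4\pi}{s^2t^2\sqrt M}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the three angles $\psi_0=stq_S$, $\psi=\arccos\cos(tY_S)$, and $\hat\psi=\arccos\bar p$, all in $[0,\pi]$. The map $\arccos\circ\cos$ is the distance to $2\pi\mathbb Z$, so it is $1$-Lipschitz and fixes $\psi_0$. Hence
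\begin{equation}
\|\psi-\psi_0\|\leq\|tY_S-\psi_0\|=t\sigma\sqrt s=:r.
\end{equation}
On $[0,\pi]$ the sine is nonnegative and lies above its chords, so
\begin{equation}\label{eq:chord}
|\bar p-\cos\psi|=\left|\int_\psi^{\hat\psi}\sin x\,dx\right|\geq\tfrac12\,|\hat\psi-\psi|\sin\psi.
\end{equation}
Given the noise, the left side has mean square $\sin^2\psi/M$. Canceling $\sin\psi$ gives $\|\hat\psi-\psi\|\leq2/\sqrt M$. (When $\sin\psi=0$, the parities are deterministic and $\hat\psi=\psi$.)

Thus $R:=\|\hat\psi-\psi_0\|=st\sqrt{\MSE}$ satisfies $R\leq r+2/\sqrt M$, which is the first bound. Since also $R\leq\pi$, we get $R^2-r^2\leq2R(R-r)\leq4\pi/\sqrt M$, which is the second.
\end{proof}

This already gives the tradeoff of Ref.~\cite[Sec.~IV\,B]{spencer} for a network with a single honest node.

\begin{theorem}[Laplace noise]\label{thm:laplace}
Let $S$ be the whole network, and let each $\eta_i$ have density $e^{-|x|/b}/(2b)$. In the honest setting, under Assumption~\ref{ass:window}, $\MSE\leq2b^2/n+4\pi/(n^2t^2)$. The protocol is $(\Delta/b,0)$-differentially private against up to $n-1$ dishonest nodes, even without Assumption~\ref{ass:ghz}. For fixed $t$ and $1\leq\alpha\leq2$, the choice $b=\Theta(n^{-(\alpha-1)/2})$ thus gives $\MSE=O(n^{-\alpha})$ and $\varepsilon=\Theta(n^{(\alpha-1)/2})$.
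\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:accuracy} with $\sigma^2=2b^2$. Privacy is the usual Laplace argument~\cite{dmns}. The experiment depends on $\theta_j$ only through $\theta_j+\eta_j$, and changing $\theta_j$ multiplies the density of this variable by at most $e^{\Delta/b}$.
\end{proof}

\subsection{Noisy Hamiltonian protocol with an honest fraction}

For $\varepsilon,\kappa>0$, put $h=\varepsilon/(2\kappa)$ and
\begin{equation}\label{eq:deltastar}
\delta_*=\delta_*(\varepsilon,\kappa)=\int_\kappa^\infty D(x)\,dx,\qquad D(x)=\phi(x-h)-e^\varepsilon\phi(x+h).
\end{equation}
The idea of the next lemma is that translating by $\kappa$ absorbs the weight $e^\varepsilon$. What remains is a damped difference of two Gaussian densities, and the integral of that difference telescopes.

\begin{lemma}[Gaussian shift]\label{lem:gauss}
Let $Y\sim\mathcal N(a,v)$ and $Y'\sim\mathcal N(a',v)$, where $v>0$ and $|a-a'|\leq\varepsilon\sqrt v/\kappa$. Every measurable $f:\mathbb R\to[0,1]$ satisfies
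\begin{equation}\label{eq:bound}
\E f(Y)-e^\varepsilon\,\E f(Y')\;\leq\;\delta_*\;\leq\;e^{(\varepsilon-\kappa^2)/2}\min\left\{1,\frac{\varepsilon}{\sqrt{2\pi}\,\kappa}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
After an affine change of variable, $v=1$ and $a=-a'=\rho h$ with $|\rho|\leq1$. Let $g(x)=\E f(\rho x+\sqrt{1-\rho^2}\,Z)$, where $Z$ is standard normal. Then $0\leq g\leq1$, and the left side of Eq.~\eqref{eq:bound} equals $\int gD$. From $\phi(\kappa+y)=e^{-\kappa y-\kappa^2/2}\phi(y)$ and $\kappa h=\varepsilon/2$ we obtain
\begin{equation}\label{eq:identity}
D(\kappa+u)=e^{(\varepsilon-\kappa^2)/2}\,e^{-\kappa u}\,\bigl[\phi(u-h)-\phi(u+h)\bigr].
\end{equation}
The bracket has the sign of $u$, so $\int gD\leq\delta_*$. On $u>0$ we have $e^{-\kappa u}\leq1$, and the bracket integrates to $\int_{-h}^h\phi\leq\min\{1,2h/\sqrt{2\pi}\}$.
\end{proof}

We can now prove the main theorem.

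\begin{theorem}[Gaussian noise with an honest fraction]\label{thm:main}
Fix $c>1$, $\beta>1-1/c$, $\varepsilon>0$, $\delta\in(0,1)$, and $\kappa>0$, and put $\gamma=\beta-1+1/c$. Run the protocol of Definition~\ref{def:protocol}, with any $t>0$ and $M\geq1$, on a set $S$ of $s\geq\beta n$ nodes, using
\begin{equation}
\eta_i\sim\mathcal N(0,\sigma^2),\qquad\sigma^2=\frac{\kappa^2\Delta^2}{\varepsilon^2\gamma n}.
\end{equation}
\begin{enumerate}
\item \textbf{Correctness.} If all nodes in $S$ are honest and Assumption~\ref{ass:window} holds, then
\begin{equation}\label{eq:mse}
\MSE\leq\frac{4\pi}{s^2t^2\sqrt M}+\frac{\kappa^2\Delta^2}{\varepsilon^2\gamma ns}.
\end{equation}
This is $O(1/n^2)$ when $c,\beta,\varepsilon,\kappa,\Delta$, and $t$ are fixed.

\item \textbf{Privacy.} If at least $n/c$ nodes of the network are honest and Assumption~\ref{ass:ghz} holds, then the protocol is $(\varepsilon,\delta_*)$-differentially private. In particular, it is $(\varepsilon,\delta)$-differentially private under either of these conditions:
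\begin{enumerate}
\item $\kappa^2>2\ln(1.25/\delta)$ and $\varepsilon e^{\varepsilon/2}\leq3\kappa$, where the second inequality is automatic if $\varepsilon\leq1$;
\item $\kappa^2\geq2\ln(1/\delta)+\varepsilon$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Correctness is Lemma~\ref{lem:accuracy}.

For privacy, let $T$ be the set of honest nodes in $S$, so that $|T|\geq\beta n-(1-1/c)n=\gamma n$. Put $Y=\sum_{i\in T}(\theta_i+\eta_i)$. On the subspace in Assumption~\ref{ass:ghz}, the honest nodes' evolution is $\mathrm{diag}(e^{-itY/2},e^{itY/2})$. No other operation in the experiment involves their parameters or their noise. Hence, for a fixed adversary and test, the probability of acceptance given the honest noise is $f(Y)$, with the same function $f:\mathbb R\to[0,1]$ for both neighbors.

The variable $Y$ is Gaussian with variance $v=|T|\sigma^2\geq(\kappa\Delta/\varepsilon)^2$. Passing to a neighbor moves its mean by at most $\Delta\leq\varepsilon\sqrt v/\kappa$. Lemma~\ref{lem:gauss} therefore gives $(\varepsilon,\delta_*)$-differential privacy.

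Under (a), Eq.~\eqref{eq:bound} gives $\delta_*\leq\frac{3}{\sqrt{2\pi}}e^{-\kappa^2/2}<1.25\,e^{-\kappa^2/2}<\delta$. Here $\kappa^2>2\ln1.25>4/9$, so every $\varepsilon\leq1$ satisfies $\varepsilon e^{\varepsilon/2}<2<3\kappa$. Under (b), Eq.~\eqref{eq:bound} gives $\delta_*\leq e^{(\varepsilon-\kappa^2)/2}\leq\delta$.
\end{proof}

Reference~\cite{spencer} writes correctness as an equality up to $O(1/(s^2t^2))$. For bounded $t$ this is equivalent to the upper bound, since $\sigma^2/s$ is then itself $O(1/(s^2t^2))$. As $t\to\infty$, only the upper bound can hold for this estimator, because Assumption~\ref{ass:window} alone forces $\MSE\leq\pi^2/(s^2t^2)$. Appendix~\ref{app:stages} proves the two-sided form, uniformly in $t$ and without that assumption, for a multistage estimator.

\section{Discussion}\label{sec:discussion}

The theorem of Ref.~\cite{spencer} comes down to Eqs.~\eqref{eq:chord} and~\eqref{eq:identity}. The first makes rigorous the cancellation of $\sin\psi$ on which error propagation is based, at the cost of a factor of two. It remains valid where the slope of the signal vanishes. The second identifies the optimal test and bounds its advantage in the same step, so one formula yields the exact privacy curve, the classical calibration, and a calibration for all $\varepsilon$. Quantum adversaries need no separate treatment, because any strategy is summarized by a function of one real variable.

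As in Ref.~\cite{spencer}, state verification is ideal here. A concrete verification procedure, together with an account of its errors, remains to be supplied.

\appendix

\section{The privacy guarantee cannot be improved}\label{app:tight}

Here we transfer the optimality of the Gaussian privacy curve~\cite{ballewang} to the sensing protocol. It follows that the privacy claim of Ref.~\cite{spencer} holds for all $n$, $t$, and $M$ exactly when $\delta\geq\delta_*(\varepsilon,\kappa)$.

\begin{proposition}[Optimality of $\delta_*$]
In the setting of Theorem~\ref{thm:main}, let $\beta\leq1$ and $\delta<\delta_*(\varepsilon,\kappa)$. Then there are $n$, $S$, $t$, $M$, and an admissible adversary for which the released estimate alone violates $(\varepsilon,\delta)$-differential privacy.
\end{proposition}

\begin{proof}
Take $\lceil n/c\rceil$ honest nodes, and let $S$ be a set of size $\lceil\beta n\rceil$ containing all the dishonest ones. With $T$, $Y$, and $v$ as in the proof of Theorem~\ref{thm:main}, we have $\gamma n\leq|T|\leq\gamma n+2$. Hence $h_n:=\Delta/(2\sqrt v)\to h$ as $n\to\infty$. Choose neighbors under which $Y$ has means $m+\Delta/2$ and $m-\Delta/2$, respectively.

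The dishonest nodes do not sense. One of them applies a fixed rotation so that the parity has mean $\cos(\pi/2+t(Y-m))$, and all of them measure as prescribed. The test accepts if $st\tilde Q_S>\pi/2+\kappa t\sqrt v$.

As $M\to\infty$, the variable $st\tilde Q_S$ converges almost surely to $\arccos\cos(\pi/2+t(Y-m))$. This limit has no atoms, and it equals $\pi/2+t(Y-m)$ whenever $t|Y-m|\leq\pi/2$. Letting $M\to\infty$ and then $t\to0$, the acceptance probability therefore tends to $\Pr[Y-m>\kappa\sqrt v]$, and
\begin{equation}
\Pr\nolimits_{\boldsymbol\theta}[\mathrm{accept}]-e^\varepsilon\Pr\nolimits_{\boldsymbol\theta'}[\mathrm{accept}]\longrightarrow\int_\kappa^\infty\bigl[\phi(x-h_n)-e^\varepsilon\phi(x+h_n)\bigr]dx.
\end{equation}
The right side tends to $\delta_*>\delta$ as $n\to\infty$.
\end{proof}

For example, $\kappa=5$ and $\delta=10^{-5}$ satisfy $\kappa^2>2\ln(1.25/\delta)\approx23.5$. At $\varepsilon=50$ we have $h=5$, and
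\begin{equation}
\delta_*=\int_0^\infty\phi(u)\,(1-e^{-10u})\,du\geq\frac12-\frac1{10\sqrt{2\pi}}>0.46.
\end{equation}

\section{Heisenberg scaling does not require a known phase interval}\label{app:stages}

When Assumption~\ref{ass:window} is unavailable, Ref.~\cite{spencer} refers to robust phase estimation~\cite{higgins,kimmel,belliardo}, which combines sensing times in geometric progression. We analyze one version directly. It uses random phase offsets, as in Refs.~\cite{linden,apeldoorn}, and it sums wrapped differences, as in classical phase unwrapping~\cite{itoh}. The privacy proofs above apply unchanged, since they are unaffected by public rotations or by shots of different lengths.

Write $Y=Y_S$, with the noise fixed throughout, and let $\{x\}$ be the representative of $x$ modulo $2\pi$ in $(-\pi,\pi]$. Stage $j=0,\dots,K$ consists of $2\nu_j$ shots of length $\tau_j$, where
\begin{equation}
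\tau_j=2^{-j}t/128,\qquad\nu_j=16(j+1).
\end{equation}
The total sensing time is at most $t$ for every $K$.

In stage $j$, the nodes draw a fresh public uniform angle $\xi_j$. One node rotates its qubit so that $\nu_j$ parities have mean $\cos(\tau_jY+\xi_j)$ and the other $\nu_j$ have mean $\sin(\tau_jY+\xi_j)$. Let $z_j$ be the complex number whose real and imaginary parts are the two sample means. Put $\omega_j=\arg z_j-\xi_j$, with $\arg0=0$. The estimate is defined by
\begin{equation}\label{eq:unwrap}
s\tilde Q_S=\frac{\{\omega_K\}}{\tau_K}+\sum_{j<K}\frac{\{\omega_j-2\omega_{j+1}\}}{\tau_j}.
\end{equation}

\begin{proposition}[Accuracy of the multistage protocol]
Suppose that all nodes in $S$ are honest, that the parameter range is fixed, and that each $\eta_i$ has mean zero, variance $\sigma^2$, and fourth moment $O(1)$. For a suitable $K=O(\log(2+nt))$ independent of $\boldsymbol\theta$, and an absolute constant $C$,
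\begin{equation}
\left|\MSE-\frac{\sigma^2}{s}\right|\leq\frac{C}{s^2t^2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\chi_j=\{\omega_j-\tau_jY\}$ be the angular error of stage $j$. Given $Y$, the angles $\tau_jY+\xi_j$ are independent and uniform modulo $2\pi$. The vector $(\chi_j)$ is therefore independent of $Y$.

By Hoeffding's inequality~\cite{hoeffding}, an average of $\nu$ independent $\pm1$ variables deviates from its mean by $1/2$ or more with probability at most $2e^{-\nu/8}$. If neither sample mean does so, then $z_j$ is within $1/\sqrt2$ of $e^{i(\tau_jY+\xi_j)}$, and $|\chi_j|\leq\pi/4$. The indicator $B_j$ of the event $|\chi_j|>\pi/4$ thus satisfies $\|B_j\|\leq2e^{-(j+1)}\leq e^{-j}$.

Since $\tau_j=2\tau_{j+1}$, there are integers $k_j$ such that
\begin{equation}
\{\omega_j-2\omega_{j+1}\}=\chi_j-2\chi_{j+1}+2\pi k_j\quad(j<K),\qquad
\{\omega_K\}=\tau_KY+\chi_K+2\pi k_K.
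\end{equation}
For $j<K$, the integer $k_j$ is a function of $(\chi_j,\chi_{j+1})$, and $|k_j|\leq B_j+B_{j+1}$. Also $|k_K|\leq B_K+(\tau_KY)^2$: the first term suffices when $|\tau_KY|\leq2$, and otherwise $|k_K|\leq1+|\tau_KY|/(2\pi)\leq(\tau_KY)^2$.

Equation~\eqref{eq:unwrap} now telescopes to $s\tilde Q_S=Y+U+V$, where
\begin{equation}
U=\frac{\chi_0}{\tau_0}+\sum_{j<K}\frac{2\pi k_j}{\tau_j},\qquad V=\frac{2\pi k_K}{\tau_K}.
\end{equation}
The variable $U$ is independent of $Y$, and
\begin{equation}
\|U\|\leq\frac{\pi+4\pi\sum_{j\geq0}(2/e)^j}{\tau_0}=O(1/t),\qquad
\|V\|\leq\frac{2\pi(2/e)^K}{\tau_0}+\frac{2\pi\tau_0\|Y^2\|}{2^K}.
\end{equation}
Let $W=Y-sq_S$, so that $\E W=0$ and $\|W\|^2=s\sigma^2=O(n)$. Since $\|Y^2\|=O(n^2)$ uniformly in $\boldsymbol\theta$, some $K=O(\log(2+nt))$ ensures $t\|V\|\leq1/(1+t\|W\|)$. Independence gives $\E[WU]=0$, and the Cauchy--Schwarz inequality gives $|\E[WV]|\leq1/t^2$. Hence
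\begin{equation}
s^2\MSE=\|W\|^2+\|U+V\|^2+2\,\E[WV]=s\sigma^2+O(1/t^2),
\end{equation}
with an absolute implied constant.
\end{proof}

\end{document}
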